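# The Exact Convergence Rate of a Jacobi Algorithm for Cooperative Distributed MPC

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines the worst-case convergence rate of the Jacobi iteration used in cooperative distributed model predictive control (DMPC), for strictly convex quadratic costs and decoupled convex constraints. Each iteration multiplies the suboptimality by at most $\max\{1-w_{\min},\rho^2\}$, where $w_{\min}$ is the smallest weight of the convex combination and $\rho$ is the spectral radius of the unconstrained iteration. For constant weights, this factor is exact for every Hessian, all compact full-dimensional local constraint sets and any number of iterations, with the worst case taken over the linear cost term and the initial guess. We then derive the exact rate for prescribed coupling strengths and give explicit weights. In the worst case over all problems with these coupling strengths, online optimization of the weights does not improve the one-step rate of the best constant weights. Moreover, no sequence of convex combinations divides the suboptimality by four faster than the explicit weights, up to an absolute constant.**

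## I. INTRODUCTION

In cooperative DMPC, each of $N_s$ subsystems minimizes a common cost over its own inputs, and the proposals are merged by a convex combination with weights $w_i$ [1], [2]. All iterates are feasible and the cost never increases, so the iteration may be stopped whenever the sampling period ends. The relevant guarantee is therefore the factor by which one iteration reduces the suboptimality.

Groß and Stursberg [3] bounded this factor in terms of the weights and of coupling strengths $c_i\ge1$. With optimized weights, their main theorem guarantees the factor $1-1/(4r^2)$, where $r=\sum_i\sqrt{c_i}$. They later combined the scheme with event-based communication [4].

Other bounds use the strong convexity constant $\sigma\le1$ of the cost relative to its diagonal blocks. For uniform weights and linearized local problems, Necoara and Clipici [5] obtain the factor $1-2\sigma/(N_s(1+\sigma))$. It applies to the sum of the suboptimality and a squared distance, rather than to the suboptimality itself. For the latter, factors $1-\Theta(\sigma/N_s)$ are known for parallel coordinate descent and related methods [6]–[8].

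Exact factors are available for two neighboring algorithms. Taylor, Hendrickx and Glineur [9] show that constraints do not worsen the worst-case rate of the proximal gradient method. Park [10] gives a variational identity for the sharp factor of successive subspace correction, and shows that the unconstrained factor of the block Gauss–Seidel method remains valid under separable constraints if the Hessian is definite. For the Jacobi scheme, which averages *after* the constraints have been imposed, the corresponding statement is false.

This paper shows that, for quadratic costs and decoupled constraints, the constraints add exactly one term to the worst-case rate, namely $1-\min_i w_i$. This yields the best possible a-priori version of the main theorem of [3] for all weights and coupling strengths. We also give explicit weights with the factor

$$\Big(1-\frac1T\Big)^2,\qquad T=2N_s+\Big(\sum\nolimits_i\sqrt{c_i-1}\Big)^2 .$$

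One iteration then guarantees at least as much as eight iterations do in [3]. If $c_i-1=\mathcal O(1/N_s)$, the iteration bound drops from order $N_s^2$ to order $N_s$. Finally, if the $c_i$ are the coupling strengths of some Hessian, then order $T$ iterations are necessary in the worst case to divide the suboptimality by four, however the convex combinations are chosen.

## II. PROBLEM FORMULATION

Consider $N_s\ge2$ linear subsystems with a common quadratic finite-horizon cost. We fix the time step $k$ and omit it where possible. In both cases treated in [3], eliminating the predicted states gives the problem

$$\min_{u\in\mathbf U}\ V(u)=u^THu+q^Tu,\qquad \mathbf U=\mathbf U^1\times\dots\times\mathbf U^{N_s}.\tag{1}$$

Here $H=H^T\succ0$, the vector $q$ depends on the current state, and $u^i\in\mathbf U^i$ is the input sequence of subsystem $i$. The sets $\mathbf U^i$ are nonempty, closed and convex. Let $u^*$ be the minimizer and $V_d(u):=V(u)-V(u^*)$. An *instance* is a problem (1) together with an initial guess $u_0\in\mathbf U\setminus\{u^*\}$.

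Conversely, every problem (1) with full-dimensional polytopes $\mathbf U^i$ is reproduced by a DMPC problem (Appendix A). The lower bounds below therefore apply to DMPC.

We write $H^i$ for the diagonal blocks of $H$, and set $D:=\mathrm{blkdiag}(H^1,\dots,H^{N_s})$ and $\|v\|_H^2:=v^THv$. The coordinate projector onto block $i$ is $\Pi_i$, the $i$-th unit vector is $e_i$, and $\mathbf 1$ is the vector of ones.

### A. Distributed MPC Scheme

In iteration $p$, each subsystem computes

$$y_p^i:=\arg\min_{v\in\mathbf U^i}V(u_p^1,\dots,u_p^{i-1},v,u_p^{i+1},\dots,u_p^{N_s}).\tag{2}$$

The solutions are exchanged, and the next iterate is

$$u_{p+1}:=u_p+W(y_p-u_p),\qquad W:=\mathrm{blkdiag}(w_1I,\dots,w_{N_s}I).\tag{3}$$

For weights in the simplex $\mathcal W:=\{w\ge0:\mathbf 1^Tw=1\}$, this is the scheme of [1]–[3]. The iterates are feasible for all $w\in[0,1]^{N_s}$. We write $w_{\min}:=\min_iw_i$.

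## III. CONVERGENCE RATE

As in [3], coupling is measured by constants $c_i\ge1$ such that

$$\|v^i\|_{H^i}^2\le c_i\|v\|_H^2\quad\text{for all }v.\tag{4}$$

Minimizing the right-hand side over the other blocks gives the Schur complement condition of [3, Prop. 1]. With $\hat H:=D^{-1/2}HD^{-1/2}$ and $K:=\hat H^{-1}$, condition (4) is thus equivalent to $K_{ii}\preceq c_iI$. The smallest admissible $c_i$ are the *coupling strengths* of $H$. Define

$$\epsilon_i:=\sqrt{c_i-1},\qquad E:=\sum\nolimits_i\epsilon_i,\qquad T:=2N_s+E^2 .$$

**Proposition 1** *If (4) holds, then*

$$v^T(\hat H+K-2I)v\le\Big(\sum\nolimits_i\epsilon_i\|v^i\|\Big)^2\quad\text{for all }v.\tag{5}$$

*If the $c_i$ are the coupling strengths of $H$, then also $\max_i\epsilon_i\le E/2$.*

*Proof:* The matrix $\Gamma:=\hat H+K-2I$ is positive semidefinite, because $h+1/h\ge2$ for $h>0$. Its diagonal blocks are $K_{ii}-I\preceq\epsilon_i^2I$. The triangle inequality for the seminorm $\|\cdot\|_\Gamma$ gives (5).

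For the second claim, let $j\ne i$. We have

$$v^TKv=\max_\xi\,(2v^T\xi-\xi^T\hat H\xi)\ge\|v^i\|^2,$$

as is seen by taking $\xi=\Pi_iv$. Hence $K-\Pi_i\succeq0$. The diagonal blocks $i$ and $j$ of this matrix have norms $\epsilon_i^2$ and $c_j$, so $\|K_{ji}\|\le\epsilon_i\sqrt{c_j}$.

Next, apply $\|v^j\|^2\le c_jv^T\hat Hv$ with $v^i=-\hat H_{ij}v^j$ and all remaining blocks zero. Then $v^T\hat Hv=\|v^j\|^2-\|\hat H_{ij}v^j\|^2$, which gives $\|\hat H_{ij}\|\le\epsilon_j/\sqrt{c_j}$. Block $(i,i)$ of $\hat HK=I$ now yields

$$\epsilon_i^2=\|K_{ii}-I\|=\Big\|\sum\nolimits_{j\ne i}\hat H_{ij}K_{ji}\Big\|\le\epsilon_i(E-\epsilon_i).\qquad∎$$

Without constraints, the error is multiplied by $I-WD^{-1}H$ in each iteration. This matrix is similar to $I-S(w)$, where

$$S(w):=H^{1/2}WD^{-1}H^{1/2}=\sum\nolimits_iw_i\,H^{1/2}\Pi_iD^{-1}H^{1/2}.$$

Let $\rho(w)$ be the spectral radius of $I-S(w)$, and let $\lambda(w)$ be the smallest eigenvalue of $S(w)$. Each matrix $H^{1/2}\Pi_iD^{-1}H^{1/2}$ is an orthogonal projector. For $w\in\mathcal W$, it follows that $0\preceq S(w)\preceq I$ and $\rho(w)=1-\lambda(w)\le1$. For positive weights,

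$$\lambda(w)=\min_{v\ne0}\frac{v^THv}{v^TW^{-1}Dv}.\tag{6}$$

The main result follows. As in [9], the proof compares the new iterate with a convex combination of the old iterate and the optimum. Here each subsystem needs its own comparison point, and the feasibility of these points produces the term $1-w_{\min}$.

**Theorem 1** *Let $w\in\mathcal W$ or, more generally, let $w\in[0,1]^{N_s}$ satisfy $\rho(w)\le1$. Define*

$$\beta(w):=\max\{1-w_{\min},\ \rho(w)^2\}.\tag{7}$$

*(i) Every iteration that starts at $u_p\in\mathbf U$ and uses the weights $w$ satisfies*

$$V_d(u_{p+1})\le\beta(w)\,V_d(u_p).\tag{8}$$

*(ii) Fix any $H\succ0$ and any compact convex sets $\mathbf U^i$ with nonempty interior. If $w$ is used in all iterations, then for every $p\ge1$*

$$\sup_{q,\ u_0\in\mathbf U\setminus\{u^*\}}\ \frac{V_d(u_p)}{V_d(u_0)}=\beta(w)^p.\tag{9}$$

*Proof:* (i) Write $\beta=\beta(w)$ and $\gamma:=1-\beta\in[0,w_{\min}]$. Let

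$$g:=\nabla V(u_p),\qquad d:=y_p-u_p,\qquad\Delta:=u^*-u_p.$$

The optimality condition of (2) is

$$(g^i+2H^id^i)^T(z-d^i)\ge0\quad\text{whenever }u_p^i+z\in\mathbf U^i.$$

If $w_i>0$, then $z=(\gamma/w_i)\Delta^i$ is admissible, since $0\le\gamma/w_i\le1$. Multiplying by $w_i$ gives

$$(g^i+2H^id^i)^T(\gamma\Delta^i-w_id^i)\ge0.$$

This also holds if $w_i=0$, because then $\gamma=0$. Summing over $i$ yields

$$g^T(Wd-\gamma\Delta)\le2\gamma\,d^TD\Delta-2\,d^TWDd.\tag{10}$$

Expanding the quadratic $V$ around $u_p$ and using (10), we obtain

$$\begin{aligned}
V_d(u_{p+1})-\beta V_d(u_p)&=V(u_{p+1})-V(u_p)-\gamma\big(V(u^*)-V(u_p)\big)\\
&=g^T(Wd-\gamma\Delta)+\|Wd\|_H^2-\gamma\|\Delta\|_H^2\\
&\le\gamma\big(2d^TD\Delta-\|\Delta\|_H^2\big)-2d^TWDd+\|Wd\|_H^2.
\end{aligned}$$

Put $v:=H^{-1/2}Dd$ and $S=S(w)$. The three terms satisfy

$$2d^TD\Delta-\|\Delta\|_H^2=\|v\|^2-\|v-H^{1/2}\Delta\|^2\le\|v\|^2,$$

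$$d^TWDd=v^TSv,\qquad\|Wd\|_H^2=v^TS^2v.$$

Since $S$ is symmetric and $\beta\ge\rho(w)^2$, it follows that

$$V_d(u_{p+1})-\beta V_d(u_p)\le v^T\big((I-S)^2-\beta I\big)v\le0.$$

(ii) By (i), the supremum is at most $\beta^p$. We give a lower bound for each term in (7).

First, let $u^\circ$ be an interior point of $\mathbf U$ and $q=-2Hu^\circ$, so that $V_d(u)=\|u-u^\circ\|_H^2$. Let $v$ be a real eigenvector of $I-WD^{-1}H$ whose eigenvalue $\nu$ satisfies $|\nu|=\rho(w)$. At $u^\circ+tv$ with $|t|$ small enough, the unconstrained local minimizers are feasible. The next iterate is then $u^\circ+\nu tv$. Since $|\nu|\le1$, the argument repeats, and the ratio in (9) equals $\rho(w)^{2p}$.

Second, let $w_j=w_{\min}$ and let $a\ne0$ be supported on block $j$. Let $u^\circ$ minimize $a^Tu$ over $\mathbf U$. Then $\ell(u):=a^T(u-u^\circ)$ is nonnegative on $\mathbf U$. For $q=ta-2Hu^\circ$ with $t>0$, we have

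$$u^*=u^\circ,\qquad V_d(u)=t\,\ell(u)+\|u-u^\circ\|_H^2 .$$

By (3), $\ell(u_{p+1})=(1-w_j)\ell(u_p)+w_j\ell(y_p)\ge(1-w_j)\ell(u_p)$. Choose $u_0$ in the interior of $\mathbf U$, so that $\ell(u_0)>0$. Then

$$\frac{V_d(u_p)}{V_d(u_0)}\ge\frac{(1-w_{\min})^p\,t\,\ell(u_0)}{t\,\ell(u_0)+\|u_0-u^\circ\|_H^2},$$

and the right-hand side tends to $(1-w_{\min})^p$ as $t\to\infty$. ∎

Thus the worst-case rate does not depend on the shape of the constraint sets. For uniform weights in $\mathcal W$ and $\sigma:=\lambda_{\min}(\hat H)$, it equals

$$\max\{1-1/N_s,\ (1-\sigma/N_s)^2\}.\tag{11}$$

**Remark 1** Theorem 1 of [3] is stated with the iterate-dependent factor $1-\frac14\sum_iw_i\mu_i^2/c_i$, where $\mu\in\mathcal W$ satisfies $(g^i)^T\Delta^i\le-\mu_iV_d(u_p)$. Such multipliers need not exist. For $V=(u^1)^2-u^1u^2+(u^2)^2$, $u^*=0$ and $u_p=(1,4)$, one has $g^1\Delta^1=2>0$.

This can be repaired, and the factor $\frac14$ removed, by choosing $\mu\in\mathcal W$ with $\mu_i$ proportional to $\max\{0,-(g^i)^T\Delta^i\}$. Indeed, $-g^T\Delta=V_d(u_p)+\|\Delta\|_H^2$, so $-(g^i)^T\Delta^i\ge\mu_i(V_d(u_p)+\|\Delta\|_H^2)$ whenever $\mu_i>0$. By (4), the feasible local step $(\mu_i/c_i)\Delta^i$ lowers the cost by at least $\mu_i^2V_d(u_p)/c_i$. For $w\in\mathcal W$, convexity gives the factor $1-\sum_iw_i\mu_i^2/c_i$.

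We next determine the best guarantee that uses only the data of [3], namely $w$ and $c$. Let $\mathcal P(c)$ be the class of all instances whose Hessian satisfies (4) and whose sets $\mathbf U^i$ are full-dimensional polytopes. The block dimensions are arbitrary.

**Theorem 2** *Let $w\in\mathcal W$ be positive, and let $\lambda_c(w)$ be the value of the following semidefinite program in $Y=Y^T\in\mathbb R^{N_s\times N_s}$:*

$$\min_{Y\succeq0}\ \mathbf 1^TY\mathbf 1\quad\text{s.t.}\quad\sum\nolimits_i\frac{Y_{ii}}{w_i}=1,\qquad c_iY\succeq Y_{ii}\,e_ie_i^T\ \ \forall i.\tag{12}$$

*If $w$ is used in all iterations, the supremum of $V_d(u_p)/V_d(u_0)$ over $\mathcal P(c)$ equals $\beta_c(w)^p$, where*

$$\beta_c(w):=\max\{1-w_{\min},\ (1-\lambda_c(w))^2\}.$$

*Proof:* By Theorem 1, it suffices to show that $\lambda_c(w)$ is the infimum of $\lambda(w)$ over all Hessians satisfying (4).

Given such a Hessian, let $v$ attain (6) with $v^TW^{-1}Dv=1$. Set $Z:=\mathrm{blkdiag}(v^1,\dots,v^{N_s})$ and $Y:=Z^THZ$. Then $Y_{ii}=\|v^i\|_{H^i}^2$, and (4) applied to the vectors $Z\xi$ shows that $Y$ is feasible. Hence $\lambda_c(w)\le\mathbf 1^TY\mathbf 1=\lambda(w)$.

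Conversely, let $Y$ be feasible and $\delta>0$. With scalar blocks, $H=Y+\delta I$ is positive definite and satisfies (4), since $c_i\ge1$. Its quotient (6) at $v=\mathbf 1$ tends to $\mathbf 1^TY\mathbf 1$ as $\delta\to0$. ∎

If some weight vanishes, Theorem 1 shows that the supremum is one, and we set $\beta_c(w):=1$.

## IV. OPTIMIZED WEIGHTS

### A. Time-Invariant Weights

If $H$ is known, Theorem 1 and a Schur complement show that the best constant weights solve the semidefinite program

$$\min_{w\in\mathcal W,\ \beta}\ \beta\quad\text{s.t.}\quad w_i\ge1-\beta\ \ \forall i,\qquad\begin{bmatrix}\beta I&I-S(w)\\I-S(w)&I\end{bmatrix}\succeq0.\tag{13}$$

If only $c$ is known, the best rate is $\bar\beta_c:=\inf_{w\in\mathcal W}\beta_c(w)$. The next result gives closed forms. For scalar blocks, the coupling strengths are the variance inflation factors of regression analysis, whose use for bounding the smallest eigenvalue is classical [11].

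**Theorem 3** *(i) The weights $w_i=(2+E\epsilon_i)/T$ lie in $\mathcal W$ and satisfy*

$$\beta_c(w)\le\Big(1-\frac1T\Big)^2\le\Big(1-\frac1{4r^2}\Big)^8,\qquad r=\sum\nolimits_i\sqrt{c_i}.\tag{14}$$

*(ii) If $c_i=c_0$ for all $i$, then uniform weights are optimal. The rate $\bar\beta_c$ is given by (11), with $\sigma$ the smaller root of*

$$c_0\sigma^2-\big(2+N_s(c_0-1)\big)\sigma+1=0.\tag{15}$$

*Proof:* (i) The weights sum to $(2N_s+E^2)/T=1$. For any Hessian satisfying (4), inequality (5) and the Cauchy–Schwarz inequality give

$$v^TKv\le2\|v\|^2+E\sum\nolimits_i\epsilon_i\|v^i\|^2=T\,v^TWv.$$

Hence $\hat H\succeq(TW)^{-1}$, and $\lambda(w)\ge1/T$ by (6). Also $1-w_{\min}\le1-2/T\le(1-1/T)^2$. This proves the first inequality.

The triangle inequality for the vectors $(1,\epsilon_i)\in\mathbb R^2$ gives $r^2\ge N_s^2+E^2\ge T$. The second inequality now follows from $1-x\le(1-x/4)^4$ with $x=1/r^2$.

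(ii) For uniform weights, (12) is convex and invariant under permutations of the subsystems. We may therefore take $Y=H_s/N_s^2$, where $H_s$ has unit diagonal, equal off-diagonal entries and $H_s\mathbf 1=s\mathbf 1$. The other eigenvalue of $H_s$ is $(N_s-s)/(N_s-1)$, and the objective equals $s/N_s$.

The constraints $c_0H_s\succeq e_ie_i^T$ hold for all $i$ if and only if $0<s<N_s$ and

$$(H_s^{-1})_{ii}=\frac1{N_ss}+\frac{(N_s-1)^2}{N_s(N_s-s)}\le c_0.$$

This says that the polynomial in (15) is nonpositive at $s$. The polynomial is positive at $0$ and nonpositive at $1$. So the least feasible $s$ is $\sigma\in(0,1]$, and uniform weights have the rate (11).

Any other positive $w\in\mathcal W$ has $w_{\min}\le1/N_s$. For the Hessian $H_\sigma$, (6) with $v=\mathbf 1$ gives $\lambda(w)\le\sigma N_s/\sum_iw_i^{-1}\le\sigma/N_s$. Thus $\beta_c(w)$ is at least (11). ∎

### B. Online Optimization of Weights

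The weights can also be chosen after the local solutions are known, by minimizing $V(u_{p+1})$ over $\mathcal W$. In [3, Thm. 3], this leads to the same upper bound as constant weights. We show that the true worst-case one-step factors coincide.

**Theorem 4** *It holds that*

$$\sup_{\mathcal P(c)}\ \min_{w\in\mathcal W}\ \frac{V_d(u_1)}{V_d(u_0)}=\bar\beta_c.$$

*Proof:* Theorem 2 gives "$\le$". For the converse, let $\Phi_\pi(w)$ denote the ratio $V_d(u_1)/V_d(u_0)$ for an instance $\pi$. It is continuous and convex in $w$, since $u_1$ is affine in $w$.

Fix $b<\bar\beta_c$. By Theorem 2, the open sets $\{w:\Phi_\pi(w)>b\}$ with $\pi\in\mathcal P(c)$ cover the compact set $\mathcal W$. Choose a finite subcover, given by $\pi_1,\dots,\pi_J$. A continuous convex-concave function on a product of simplices has equal min-max and max-min values [12]. Hence there are $\theta_j\ge0$ with $\sum_j\theta_j=1$ and

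$$\sum\nolimits_j\theta_j\Phi_{\pi_j}(w)\ge b\quad\text{for all }w\in\mathcal W.$$

Discard the instances with $\theta_j=0$. Multiplying $q$, $\mathbf U$ and $u_0$ by a common positive number changes neither $H$ nor $\Phi_\pi$. We may therefore assume that $\pi_j$ has initial suboptimality $\theta_j$.

Now form one instance $\pi$ whose cost is the sum of these costs, and in which subsystem $i$ controls block $i$ of every $\pi_j$. Summing (4) over $j$ shows that $\pi\in\mathcal P(c)$. Problems (1) and (2) separate over $j$, so $\Phi_\pi=\sum_j\theta_j\Phi_{\pi_j}\ge b$ on $\mathcal W$. Letting $b\uparrow\bar\beta_c$ completes the proof. ∎

### C. Limits of Time-Varying Weights

Theorem 4 concerns a single iteration. We now allow arbitrary sequences of weights in $\mathcal W$, planned with full knowledge of the instance. These include Gauss–Seidel updates in any order. The hard instance has a Hessian of the form identity minus rank one. Such matrices were used in [13] to bound the progress of greedy coordinate descent.

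Let $p^*(c)$ be the least $p$ such that, for every instance in $\mathcal P(c)$, some sequence of weights in $\mathcal W$ achieves $V_d(u_p)\le V_d(u_0)/4$.

**Theorem 5** *Assume $\max_i\epsilon_i\le E/2$, as holds for the coupling strengths of any Hessian. Then*

$$T/76\le p^*(c)\le\lceil T\ln2\rceil.\tag{16}$$

*If moreover $L:=\lfloor E^2/24\rfloor-N_s\ge1$, there is an instance in $\mathcal P(c)$ on which every sequence of weights in $\mathcal W$ gives*

$$V_d(u_p)\ge4^{-\lceil p/L\rceil}\,V_d(u_0)\quad\text{for all }p\ge1.\tag{17}$$

*Proof:* The upper bound in (16) follows from (14).

For a first lower bound, take $H=I$ with scalar blocks, $q=0$, $\mathbf U^i=[-1,1]$ and $u_0=\mathbf 1$. Each iteration multiplies $u^i$ by $1-w_i$, so the mean of the entries of $u_p$ is at least $1-p/N_s$. The ratio $V_d(u_p)/V_d(u_0)$ is at least the square of this mean. Hence

$$p^*(c)\ge N_s/2.\tag{18}$$

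This settles the case $E=0$. Let $E>0$, order the subsystems so that $\epsilon_1\ge\epsilon_2\ge\dots$, and define

$$a:=(\epsilon_2,\epsilon_2,\epsilon_3,\dots,\epsilon_{N_s})^T,\qquad H:=(I+aa^T)^{-1}=I-\frac{aa^T}{1+\|a\|^2}.$$

Then $\mathbf 1^Ta\ge E-\epsilon_1\ge E/2$. Also $a_i^2\le\|a\|^2/2$, which gives $1/2\le H^i\le1$. Condition (4) holds because $H^i(H^{-1})_{ii}\le1+a_i^2\le c_i$.

Take $q=0$ and $u_0=a$, so that $V_d=V$ and $V(u_0)<1$. Let $\mathbf U$ be a box containing the level set $\{V\le1\}$. The unconstrained local minimizers then remain feasible, and $u_{p+1}=(I-W_pD^{-1}H)u_p$. These iteration matrices are entrywise nonnegative.

The vectors $z_p:=Hu_p$ are propagated by the transposed matrices, and $z_0=a/(1+\|a\|^2)\ge0$. Thus $z_p\ge0$ for all $p$. With $m_p:=a^Tz_p=z_0^Tu_p$, we have

$$u_p=z_p+m_pa\ge m_pa,\qquad V(u_p)=\|z_p\|^2+m_p^2,\tag{19}$$

and in particular $0\le m_p<1$.

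Let $\phi(u):=\sum_i\sqrt{H^i}\,u^i$ and $G:=\phi(a)\ge E/\sqrt8$. The local step $d^i$ alone lowers the cost by $H^i(d^i)^2$. By convexity of $V$ and of the square,

$$V(u_p)-V(u_{p+1})\ge\sum\nolimits_iw_iH^i(d^i)^2\ge\big(\phi(u_{p+1})-\phi(u_p)\big)^2.$$

Summing over the first $l$ iterations and using the Cauchy–Schwarz inequality gives $G-\phi(u_l)\le\sqrt{l\,(1-V(u_l))}$. By (19), $\phi(u_l)\le\sqrt{N_s}\|z_l\|+Gm_l$. Therefore

$$G(1-m_l)\le\sqrt l\,\sqrt{1-\|z_l\|^2-m_l^2}+\sqrt{N_s}\,\|z_l\|\le\sqrt{(l+N_s)(1-m_l^2)}.$$

Squaring and dividing by $1-m_l$ shows that, for all weight sequences,

$$m_l\ge\vartheta_l:=\frac{G^2-l-N_s}{G^2+l+N_s}.\tag{20}$$

For $l=p^*(c)$, some sequence achieves $m_l^2\le V(u_l)\le1/4$. Then $\vartheta_l\le1/2$, that is, $p^*(c)+N_s\ge G^2/3\ge E^2/24$. With (18), we obtain $E^2\le72p^*(c)$ and $2N_s\le4p^*(c)$. This proves (16).

Finally, (20) says that $z_0^TMa\ge\vartheta_l$ for every product $M$ of $l$ iteration matrices. Since $z_0^TM\ge0$ entrywise, (19) gives $m_{p+l}\ge\vartheta_lm_p$. If $\vartheta_l>0$, induction yields $m_{jl}\ge\vartheta_l^j$ for all $j\ge1$. The cost is non-increasing and $V(u_0)<1$, so

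$$V(u_p)\ge\vartheta_l^{\,2\lceil p/l\rceil}\,V(u_0).\tag{21}$$

For $l=L$, we have $L+N_s\le G^2/3$ and hence $\vartheta_L\ge1/2$. This proves (17). ∎

### D. Discussion

The two terms in (7) have different causes. The term $\rho^2$ is the rate of the unconstrained iteration. The term $1-w_{\min}$ arises when the optimum lies on a constraint with a nonzero multiplier. The suboptimality then grows linearly with the distance to that constraint, and averaging removes at most the fraction $w_i$ of this distance.

The constants in (16) and (17) are not claimed to be sharp, but more can be said for equal coupling strengths. Fix $c_0>1$ and let $N_s\to\infty$. In the proof above, $H^i\ge1-1/N_s$, so $G^2/T\to1$. With $l=\lceil N_s^{3/2}\rceil$, (21) bounds the long-run factor per iteration of any weight sequence from below by $1-(4+o(1))/T$. Constant weights achieve $(1-1/T)^2$. In this regime, time-varying weights can therefore improve the worst-case exponent by at most a factor $2+o(1)$.

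The term $2N_s$ in $T$ is caused by the normalization $\mathbf 1^Tw=1$, which Theorem 1 does not require. Take $w_i=\omega:=2/(2+\sum_j(c_j-1))$ for all $i$. By (5), every eigenvalue $h$ of $\hat H$ satisfies $h+1/h\le2/\omega$, which is equivalent to $(1-\omega h)^2\le1-\omega^2$. Since also $1-\omega\le1-\omega^2$, Theorem 1 gives feasible iterates and the factor $1-\omega^2$. This factor depends only on the total coupling $\sum_j(c_j-1)$.

## V. NUMERICAL EXAMPLE

Table I evaluates the formulas for uniform weights and the Hessian $H_\sigma$ from the proof of Theorem 3, whose coupling strengths all equal $c_0$. The blocks are scalar, so the algorithm of [5] coincides with (2)–(3). Each entry is $1/(1-\beta)$, roughly the number of iterations that guarantees a reduction by the factor $e$.

TABLE I: Values of $1/(1-\beta)$. Smaller is better.

| $N_s$ | $c_0$ | Bound of [3] | Factor $1-\sigma/N_s$ | Bound of [5] | Bound (14) | Exact rate (11) |
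|---|---|---|---|---|---|---|
| 2 | 2 | 32 | 6.83 | 4.41 | 4.27 | 3.68 |
| 10 | 1.01 | 404 | 13.54 | 11.77 | 10.76 | 10.00 |
| 10 | 2 | 800 | 118.31 | 64.15 | 60.25 | 59.41 |
| 100 | 1.01 | 40400 | 261.36 | 180.68 | 150.25 | 130.93 |
| 100 | 2 | 80000 | 10198.04 | 5149.02 | 5100.25 | 5099.27 |

The factor (11) is strictly smaller than that of [5] whenever $\sigma<1$, because $2\sigma/(1+\sigma)<\min\{1,\,2\sigma-\sigma^2/N_s\}$. The two factors agree to first order as $\sigma\to0$. However, the estimate of [5] contains an additional initial distance term, which can be $1/\sigma$ times the initial suboptimality, whereas (8) contains none. Appendix B shows that (11) is also a valid bound for the non-quadratic costs of [5].

## VI. CONCLUSIONS AND FUTURE WORK

For strictly convex quadratic costs and decoupled constraints, the Jacobi DMPC scheme with constant weights has the exact worst-case rate $\max\{1-w_{\min},\rho^2\}$. The best weights for a given Hessian and the exact rate for given coupling strengths are obtained from semidefinite programs. In terms of the coupling strengths, the worst-case number of iterations needed to divide the suboptimality by four is of order $N_s+(\sum_i\sqrt{c_i-1})^2$, even with freely chosen convex combinations. The exact multi-step rate for time-varying weights, overlapping subproblems and coupled constraints are not covered by these results.

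## APPENDIX

### A. Realization as a DMPC Problem

Let $(H,q,\mathbf U)$ define a problem (1) with full-dimensional polytopes. After a translation, each $\mathbf U^i$ contains $0$ in its interior. Consider the decoupled dynamics $x_{k+1}=x_k+v_k$ with input constraints $v_k\in\mathbf U$, any horizon $N\ge2$, and the cost

$$\sum\nolimits_{l=0}^{N-1}\|v_{k+l}\|_H^2+\|x_{k+N}\|_H^2,\qquad x_k=\tfrac{N+1}2H^{-1}q.$$

Choose boxes for the state and terminal constraints that are large enough to be redundant. This problem belongs to Case 2 of [3].

The cost and the input constraints are invariant under permutations of the $N$ inputs in time. By uniqueness, the optimum is constant in time, and so are the local solutions at any iterate that is constant in time. For $v_{k+l}\equiv u$, the cost equals $N(N+1)V(u)$ plus a constant. The DMPC iterates therefore reproduce (2)–(3), with the same suboptimality ratios.

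The Hessian has the blocks $(I_N+\mathbf 1\mathbf 1^T)\otimes H_{ij}$. After normalization, it consists of $N$ copies of $\hat H$. Hence $\rho(w)$ and the coupling strengths are unchanged.

### B. Non-Quadratic Costs

Let $V$ be differentiable, let $D\succ0$ be any block diagonal matrix, and let $w\in(0,1]^{N_s}$. Replace (2) by the linearized local problems

$$y_p:=\arg\min_{y\in\mathbf U}\ \nabla V(u_p)^T(y-u_p)+\tfrac12\|y-u_p\|_D^2.$$

**Proposition 2** *Let $0<\rho<1$. If $V$ is $(1-\rho)$-strongly convex and $(1+\rho)$-smooth on the whole space in the norm $\|\cdot\|_{W^{-1}D}$, then*

$$V_d(u_{p+1})\le\max\{1-w_{\min},\rho^2\}\,V_d(u_p).$$

*Proof:* Increasing $\rho$ if necessary, assume $\gamma:=1-\rho^2\le w_{\min}$. After a block diagonal change of variables, $W^{-1}D=I$. Let $s:=u_{p+1}-u_p$, and define $g$ and $\Delta$ as before. The argument leading to (10) gives $g^T(s-\gamma\Delta)\le\gamma s^T\Delta-\|s\|^2$.

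Define $\psi$ by $V(u_p+v)=V(u_p)+g^Tv+\frac12\|v\|^2+\rho\,\psi(v)$. Then

$$V_d(u_{p+1})-\rho^2V_d(u_p)\le\rho\big(\psi(s)-\gamma\psi(\Delta)\big)-\Big(\tfrac12\|s\|^2-\gamma s^T\Delta+\tfrac\gamma2\|\Delta\|^2\Big).\tag{22}$$

The function $f:=\psi+\frac12\|\cdot\|^2$ is convex and $2$-smooth. By [14, Thm. 2.1.5],

$$f(v')\ge f(v)+\nabla f(v)^T(v'-v)+\tfrac14\|\nabla f(v')-\nabla f(v)\|^2.$$

In terms of $\psi$, this reads

$$\psi(v)-\psi(v')\le\tfrac12\big(\nabla\psi(v)+\nabla\psi(v')\big)^T(v-v')-\tfrac14\|\nabla\psi(v)-\nabla\psi(v')\|^2+\tfrac14\|v-v'\|^2.$$

Put $\eta:=1-\rho$. Add these inequalities for the pairs $(s,0)$, $(0,\Delta)$ and $(s,\Delta)$ with the multipliers $\rho$, $\rho\eta$ and $\eta$, which are those of [9, Thm. 3.3]. Using $\psi(0)=0$ and $\nabla\psi(0)=0$, and writing $b:=\nabla\psi(\Delta)$ and $\xi:=\nabla\psi(s)-\eta b$, we obtain

$$\begin{aligned}
\psi(s)-\gamma\psi(\Delta)&\le\tfrac12\xi^T(s-\eta\Delta)-\tfrac14\|\xi\|^2+\eta\,b^T(s-\Delta)-\tfrac{\rho\eta}2\|b\|^2+\tfrac14\|s-\eta\Delta\|^2+\tfrac{\rho\eta}2\|\Delta\|^2\\
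&\le\tfrac12\|s-\eta\Delta\|^2+\tfrac\eta{2\rho}\|s-\Delta\|^2+\tfrac{\rho\eta}2\|\Delta\|^2.
\end{aligned}$$

The second step maximizes over $\xi$ and $b$. Multiplied by $\rho$, the last expression equals $\frac12\|s\|^2-\gamma s^T\Delta+\frac\gamma2\|\Delta\|^2$. Hence the right-hand side of (22) is nonpositive. ∎

In [5], the weights are $1/N_s$, the blocks of $D$ are $L_iI$ with the block Lipschitz constants $L_i$ of $\nabla V$, and $V$ is $\sigma$-strongly convex in $\|\cdot\|_D$. Convexity gives

$$V(u+v)\le\frac1{N_s}\sum\nolimits_iV(u+N_s\Pi_iv)\le V(u)+\nabla V(u)^Tv+\tfrac12\|v\|_{N_sD}^2.$$

So Proposition 2 applies with $\rho=1-\sigma/N_s$ and yields the factor (11).
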